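# OVERRELAXED COMPUTATION OF M-ESTIMATORS OF SCATTER

Claude

*Autonomous unpublished manuscript*

Let $F(V)=E\,u(x'V^{-1}x)\,xx'$ be the reweighting map of an M-estimator of scatter in $R^m$, $m\ge2$, with a bounded monotone score or with Tyler's weight. Maronna (1976) computed his estimators with the update $F(V)V^{-1}F(V)$, which doubles the usual step along a geodesic, and left its convergence open. We show that the Jeffreys divergence between $V$ and $F(V)$ does not increase under any step of length $0\le\omega\le2$. With the location fixed, and under the usual existence condition, every $\omega\in(0,2)$ gives convergence from all starting values. No $\omega>2$ does so for all distributions. For $\omega=2$, strictly decreasing $u$ and $n>m$ observations in general position, convergence from all starting values holds if and only if the sample lies on no quadric cone.

Maronna's simultaneous procedure for location and scatter behaves differently. For every Student weight and every $m\ge3$ there is a compactly supported density such that almost surely, for all large samples, the procedure started at the sample mean and covariance drives the scatter matrix to zero. With at least one degree of freedom, a variant in $m+1$ dimensions converges for the same samples.

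*AMS subject classifications.* Primary 62F35; secondary 62H12, 65H10.

*Key words and phrases.* M-estimators, scatter matrix, overrelaxation, Jeffreys divergence, dual frames.

## 1. Introduction

An M-estimator of scatter about a known center solves $F(V)=V$, and is usually computed by iterating $F$. In Section 9 of the paper that introduced these estimators, Maronna (1976) found this too slow and replaced it by

$$V\mapsto F(V)\,V^{-1}F(V), \tag{1.1}$$

updating the location simultaneously by a weighted mean. He reported good behavior in low dimension, and that he had no proof of convergence.

The map (1.1) reflects $V$ through $F(V)$ in the geometry of positive definite matrices. It is the member $\omega=2$ of the family

$$T_\omega V=V^{1/2}M^{\omega}V^{1/2},\qquad M=M(V)=V^{-1/2}F(V)V^{-1/2}, \tag{1.2}$$

in which $T_1=F$. The likelihood can get worse under (1.1). This paper asks whether some other quantity improves, and whether there is a reason for the number 2.

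Convergence for $\omega=1$ is due to Tyler (1987) and Kent and Tyler (1991); see Dümbgen, Pauly and Schweizer (2015) for general distributions and Cederberg (2026) for rates. Dümbgen, Nordhausen and Schuhmacher (2016) showed that the ordinary step is too short. They proved convergence of a faster method which tests the likelihood at each step and reverts to $F$ when the test fails. Local convergence for step lengths in $(0,2)$ is familiar for EM iterations (Peters and Walker, 1978). For a related two-sided relaxation of operator scaling, Soma and Uschmajew (2024) obtain global convergence in a range depending on contraction constants of the data.

The closest global results concern the hyperbolic plane. For Tyler's weight and $m=2$, (1.1) becomes, in the disc model, Milnor's iteration for the conformal barycenter. Its convergence was proved by Abikoff and Ye (1997); see also Cantarella and Schumacher (2020). Okamura and Otobe (2021) give a globally convergent holomorphic iteration for the univariate Cauchy estimator. These results are specific to the plane.

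We shall show that, in every dimension, the quantity which improves is

$$D(V)=\operatorname{tr}(M+M^{-1})-2m. \tag{1.3}$$

This is twice the Jeffreys divergence between the centered normal laws with covariances $V$ and $F(V)$. For Tyler's weight, (1.1) replaces a frame of unit vectors by its normalized canonical dual. The idea that we borrow is the minimum-norm property of that dual (Duffin and Schaeffer, 1952), which is also the Gauss–Markov theorem.

The assumptions are stated in Section 2, and the monotonicity of $D$ for $0\le\omega\le 2$ is proved in Section 3. Section 4 gives global convergence for $0<\omega<2$ and a counterexample for $\omega>2$. Section 5 treats $\omega=2$, for samples in general position and for distributions giving no mass to hyperplanes. Up to that point the location is fixed. Section 6 shows that the simultaneous procedure can fail for Student weights when $m\ge3$, and repairs it when there is at least one degree of freedom. Section 7 comments on speed and on what remains open.

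## 2. Notation and general assumptions

Throughout, $m\ge2$, $P$ is a probability measure on $R^m$, and $E$ is its expectation, with dummy variable $x$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the trace norm, and $A\ge B$ when $A-B$ is positive semidefinite. Until Section 6 the center is $0$, and

$$F(V)=E\,u(x'V^{-1}x)\,xx',\qquad \psi(s)=s\,u(s),\qquad K=\psi(\infty)=\sup\psi .$$

Two cases are treated together. In *Maronna's case* we assume:

**(A)** $u$ is positive, continuous and nonincreasing on $[0,\infty)$.

**(B)** $\psi$ is nondecreasing, is strictly increasing where $\psi<K$, and $m<K<\infty$.

In *Tyler's case* $u(s)=m/s$, so that $\psi\equiv K=m$, and we assume $P\{0\}=0$. There, uniqueness, convergence and periodicity of matrices are understood up to scalar factors.

In both cases we impose the existence condition of Kent and Tyler, which in Maronna's case is weaker than his condition (E):

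**(C)** $P(L)<1-d/K$ for every linear subspace $L$ of codimension $d$, where $1\le d\le m$ in Maronna's case and $1\le d\le m-1$ in Tyler's.

Then $F$ is a continuous, order-preserving map of the positive definite matrices into themselves. The maps $T_\omega$ commute with linear changes of coordinates, and $D(V)\ge0$ vanishes exactly when $F(V)=V$.

EXAMPLES. Conditions (A) and (B) hold for the Student weight $u(s)=(\nu+m)/(\nu+s)$ with $\nu>0$. They hold for Huber's weight $u(s)=c\min(1,s_0/s)$ when $cs_0>m$.

A *quadric cone* is a set $\{x:x'Hx=0\}$ with $H$ symmetric and nonzero. The union of two hyperplanes through $0$ is an example.

Up to an additive constant and a factor 2, the negative log-likelihood at $A=V^{-1}$ is

$$\Lambda(A)=\ell(A)-\log\det A,\qquad \ell(A)=E\int_{|x|^2}^{x'Ax}u(s)\,ds .$$

The function $\ell$ is concave, with gradient $F(A^{-1})$.

## 3. A decreasing functional

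Fix $V$ and $\omega\in[0,2]$, and put $V^+=T_\omega V$. For $x\ne0$ define

$$z=V^{-1/2}x,\qquad z^+=M^{-\omega/2}z,\qquad a=|z|^2,\qquad b=|z^+|^2,\qquad \theta=z/|z| .$$

Thus $a$ and $b$ are the squared distances of $x$ before and after the step. We have $M=E\,u(a)zz'$, and the matrix $N=E\,u(b)z^+z^{+\prime}$ is orthogonally similar to $M(V^+)$.

Let $\varphi(p)=\theta'M^{-p}\theta$, so that $b=a\varphi(\omega)$. The ratio of the new weight to the old one is

$$r=\frac{u(b)}{u(a)}=\frac{\psi(a\varphi(\omega))}{\psi(a)\,\varphi(\omega)}. \tag{3.1}$$

The last expression also defines $r$ for $a=\infty$. Finally put

$$\alpha=1+\varphi(2)-r\varphi(\omega)-\frac{\varphi(2-\omega)}{r},\qquad
\beta=\frac1r\,\bigl|M^{\omega/2-1}\theta-rN^{-1}M^{-\omega/2}\theta\bigr|^2 .$$

**LEMMA 1.** *Let $M$ be positive definite, $|\theta|=1$ and $0<a\le\infty$.*

(i) *If $0\le\omega\le2$, then $\alpha\ge0$.*

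(ii) *If $0<\omega<2$ and $\alpha=0$, then $\theta$ is an eigenvector of $M$, and either its eigenvalue is $1$ or $\psi(a)=K$.*

(iii) *If $\omega=2$ and $\alpha=\beta=0$, then $MN\theta=r\theta$, and either $r=1$ or $r\varphi(2)=1$.*

PROOF. Since $u$ is nonincreasing and $\psi$ is nondecreasing, $r$ lies between $1$ and $1/\varphi(\omega)$. The expression $\alpha$ is concave in $r$, and its values at these two points are

$$\theta'(I-M^{-\omega})(I-M^{\omega-2})\theta\qquad\text{and}\qquad \varphi(2)-\varphi(\omega)\varphi(2-\omega).$$

The first is clearly nonnegative. The second is the covariance of the nonincreasing functions $\lambda^{-\omega}$ and $\lambda^{\omega-2}$ under the spectral measure of $M$ at $\theta$, so it is nonnegative too. This proves (i).

Let $0<\omega<2$. The first value is then positive unless $M\theta=\theta$, and the second is positive unless $\theta$ is an eigenvector. So $\alpha=0$ forces $\theta$ to be an eigenvector. If the eigenvalue is not $1$, it also forces $r=1/\varphi(\omega)\ne1$. In that event $\psi(a\varphi(\omega))=\psi(a)$, and hence $\psi(a)=K$.

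For (iii), note that when $\omega=2$ we have $\alpha=(1-r)(\varphi(2)-1/r)$ and $\beta=r^{-1}|\theta-r(MN)^{-1}\theta|^2$. ∎

**THEOREM 1.** *For $0\le\omega\le2$,*

$$D(V)-D(T_\omega V)=E\,\psi(a)(\alpha+\beta)\ \ge\ 0, \tag{3.2}$$

*the integrand being $0$ at $x=0$.*

PROOF. Let $y=M^{\omega/2-1}z$. This vector is dual to $z^+$ under the old weights:

$$E\,u(a)\,z^+y'=M^{-\omega/2}\,M\,M^{\omega/2-1}=I .$$

Expanding the square therefore gives

$$E\,\psi(a)\beta=E\,u(b)\,|y/r-N^{-1}z^+|^2=E\,\psi(a)\,\varphi(2-\omega)/r-\operatorname{tr}N^{-1}.$$

Moreover,

$$\operatorname{tr}N=E\,\psi(a)\,r\varphi(\omega),\qquad \operatorname{tr}M=E\,\psi(a),\qquad \operatorname{tr}M^{-1}=\operatorname{tr}(M^{-2}M)=E\,\psi(a)\varphi(2).$$

These four equations give the identity, and Lemma 1(i) gives the sign. ∎

The likelihood has no such property. Take a sample not containing $0$, let $V=sI$, and let $s\to\infty$. In Maronna's case, for $\omega>1$,

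$$\Lambda(V^{-1})\sim m\log s,\qquad \Lambda((T_\omega V)^{-1})\sim(K-m)(\omega-1)\log s .$$

So one step can lose an arbitrary amount of likelihood as soon as $\omega>K/(K-m)$.

## 4. Steps shorter than two

Theorem 1 does not by itself give convergence, because $D$ can stay bounded as $V\to0$. We therefore study the limits of a sequence

$$V_{k+1}=T_{\omega_k}V_k,\qquad 0\le\omega_k\le2,$$

including the degenerate ones. Let $M_k$ and $N_k$ be the matrices of step $k$, and put

$$\sigma_k=\operatorname{tr}V_k^{-1},\qquad Z_k=(\sigma_kV_k)^{-1/2},$$

so that $\operatorname{tr}Z_k^2=1$.

**LEMMA 2.** *The eigenvalues of $M_k$ and $N_k$ are bounded away from $0$ and $\infty$, and $\inf_k\sigma_k>0$. In Maronna's case $V_k$ is bounded above.*

PROOF. The first assertion follows from $D(V_k)\le D(V_0)$. In Maronna's case, for a unit vector $e$, we have $x'V^{-1}x\ge(e'x)^2/e'Ve$, and hence

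$$\frac{e'F(V)e}{e'Ve}\le E\,\psi\!\left(\frac{|x|^2}{e'Ve}\right).$$

Along the sequence the left side is bounded away from $0$, while the right side tends to $0$ as $e'Ve\to\infty$. So $V_k$ is bounded above.

In Tyler's case $\operatorname{tr}M_k=m$, so $\det M_k\le1$. Thus $\det V_k$ is nonincreasing, and $\sigma_k\ge m(\det V_0)^{-1/m}$. ∎

By a *limit* we mean the limit $(\omega,M,N,Z,\sigma)$ of $(\omega_k,M_k,N_k,Z_k,\sigma_k)$ along a subsequence, with $\sigma=\infty$ allowed. Every subsequence has a further subsequence with a limit.

Put $L=\ker Z$. For $x\notin L$, the quantities $\theta$ and $a$ converge along the subsequence to $Zx/|Zx|$ and $\sigma|Zx|^2$. Hence $r$, $\alpha$ and $\beta$ converge as well, and we keep the same letters for their limits. Since $V_{k+1}^{-1}=V_k^{-1/2}M_k^{-\omega_k}V_k^{-1/2}$,

$$\sigma_{k+1}/\sigma_k\to\operatorname{tr}(ZM^{-\omega}Z). \tag{4.1}$$

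The left side of (3.2) tends to $0$ along the sequence. Fatou's lemma therefore yields

$$\alpha=\beta=0\quad\text{for almost every }x\notin L,\qquad\qquad M\ge E[\psi(a)\theta\theta';\,x\notin L]. \tag{4.2}$$

We record two further facts. In Maronna's case, $\sigma<\infty$ implies $L=\{0\}$, by Lemma 2. And since $P$ is not carried by a hyperplane, the vectors $Zx$ span the range of $Z$, even after any null set is discarded.

**LEMMA 3.** *In a limit, let $W$ be a subspace of the range of $Z$, of dimension $d\ge1$, with orthogonal projection $\Pi_W$. Suppose that for almost every $x$, either $Zx\perp W$, or $Zx\in W$ and $\psi(a)=K$. Then $\operatorname{tr}(\Pi_WM)>d$, unless we are in Tyler's case and $d=m$.*

PROOF. The subspace $\{x:Zx\perp W\}$ has codimension $d$. By (C) its complement has probability greater than $d/K$. Now apply the inequality in (4.2). ∎

**LEMMA 4.** *If $D(V_k)\to0$, then $F(V)=V$ has a unique solution $V_*$, and $V_k\to V_*$.*

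PROOF. Every limit has $M=I$. Apply Lemma 3 with $W$ the range of $Z$. In Maronna's case it excludes $\sigma=\infty$, and in Tyler's case it excludes $L\ne\{0\}$. So every subsequence of $V_k$ has a positive definite limit point, and this point is a solution.

Uniqueness is known; we include the argument. Let $I$ and $V\neq I$ be solutions. After interchanging them, or rescaling in Tyler's case, we may assume that the largest eigenvalue $\lambda$ of $V$ exceeds $1$. Let $\Pi$ be the orthogonal projection on its eigenspace, of dimension $d$. Then

$$\lambda d=E\,u(x'V^{-1}x)|\Pi x|^2\le E\,u(|x|^2/\lambda)|\Pi x|^2\le\lambda E\,u(|x|^2)|\Pi x|^2=\lambda d .$$

So for almost every $x$ with $\Pi x\ne0$ we have $\psi(|x|^2/\lambda)=\psi(|x|^2)=K$. Since $u$ is strictly decreasing where $\psi=K$, we also have $\Pi x=x$. Hence $d=K\,P(\Pi x\ne0)$. This contradicts (C), unless we are in Tyler's case and $V$ is scalar. ∎

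**THEOREM 2.** (i) *If $0<\inf\omega_k\le\sup\omega_k<2$, then $V_k\to V_*$ for every positive definite $V_0$.*

(ii) *There is a distribution with a density such that, for every weight $u$ as in Section 2 and every $\omega>2$, the iteration of $T_\omega$ diverges from some starting values.*

PROOF. (i) By Lemma 4 it suffices to derive a contradiction from $\lim D(V_k)>0$. In that event $M\ne I$ in every limit.

By (4.2) and Lemma 1(ii), the range of $Z$ is an orthogonal sum of subspaces $W_\lambda$ on which $M=\lambda I$, and almost every $Zx$ lies in one of them. Lemma 3 applies to each $W_\lambda$ with $\lambda\ne1$, and gives $\lambda>1$. Its exceptional case cannot occur, because $\operatorname{tr}M=m$ for Tyler's weight.

The range of $Z$ cannot equal $W_1$. If it did, $M\ne I$ would give $L\ne\{0\}$, hence $\psi(a)=K$ off $L$, and Lemma 3 would fail for $W_1$.

It follows that the limit in (4.1) is always less than $1$. Therefore $\limsup\sigma_{k+1}/\sigma_k<1$, which contradicts $\inf\sigma_k>0$.

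(ii) Let $P$ be uniform on $\{x:1\le|x_j|\le2\text{ for all }j\}$. If $V$ is diagonal, so is $F(V)$, and $1/4\le F_{11}/F_{22}\le4$. Thus $\xi_k=\log\bigl((V_k)_{11}/(V_k)_{22}\bigr)$ satisfies

$$|\xi_{k+1}|\ge(\omega-1)|\xi_k|-\omega\log4 .$$

Hence $|\xi_k|\to\infty$ if $|\xi_0|>\omega\log4/(\omega-2)$. ∎

## 5. The doubled step

In this section we make two more assumptions.

**(D)** For some $s_0\ge0$, $u$ is constant on $[0,s_0]$ and strictly decreasing beyond $s_0$. We take $s_0=0$ in Tyler's case.

**(E)** Either (a) $P$ gives no mass to any hyperplane through $0$, or (b) $P$ is the empirical distribution of $n>m$ points in general position, meaning that any $m$ of them are linearly independent.

Condition (D) covers the examples of Section 2, and (E) implies (C). Put

$$\Omega(s)=\{x:x'V_*^{-1}x>s\}.$$

Thus $\Omega(s_0)$ consists of the points which the estimator downweights.

**THEOREM 3.** *Assume* (D) *and* (E).

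(i) *If the restriction of $P$ to $\Omega(s_0)$ is carried by no quadric cone, then the iteration* (1.1) *converges to $V_*$ from every starting value.*

(ii) *If for some $s_1<s_0$ the restriction of $P$ to $\Omega(s_1)$ is carried by a quadric cone, then* (1.1) *has orbits of period two arbitrarily near $V_*$.*

PROOF OF (i). Suppose that $\lim D(V_k)>0$, and consider any limit. Then $M\ne I$.

*Step 1: the ratio $r$ is almost everywhere constant off $L$.* By Lemma 1(iii), $Zx$ is an eigenvector of $MN$ with eigenvalue $r$. Suppose that $r$ took more than one value with positive probability. Then the range of $Z$ would be a direct sum of two proper subspaces whose union contains almost every $Zx$. So $P$ would be carried by two hyperplanes, and hence by a quadric cone.

*Step 2: $\psi(a)=K$ and $r\varphi(2)=1$ almost everywhere off $L$.* This is immediate from (3.1) in Tyler's case, and also when $\sigma=\infty$. Otherwise the subsequence of $V_k$ converges to a positive definite $V$, and $a$ and $b$ are the squared distances for $V$ and $T_2V$. If $r\ne1$, Lemma 1(iii) gives $r\varphi(2)=1$. Then $\psi(a)=\psi(b)$ and $a\ne b$, so $\psi(a)=K$.

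It remains to exclude $r=1$, that is, $u(a)=u(b)$ almost everywhere. By the Cauchy–Schwarz inequality,

$$x'F(V)^{-1}x=z'M^{-1}z\le\sqrt{ab}\le\max(a,b).$$

So $r=1$ implies $F(F(V))\ge F(V)$. The iterates of $F$ from $F(V)$ then increase, and by Theorem 2 they tend to $V_*$. Hence $V_*\ge F(V)$, and $\max(a,b)>s_0$ on $\Omega(s_0)$. By (D), $a=b$ almost everywhere on that set. The hypothesis now gives $T_2V=V$, contradicting $M\ne I$.

Put $\rho=r^{-1/2}$. By Steps 1 and 2, $|M^{-1}Zx|^2=\rho^2|Zx|^2$ for almost every $x$. As $P$ is carried by no quadric cone, this holds for all $x$. Together with (4.1) we obtain

$$|M^{-1}v|=\rho|v|\quad\text{for all $v$ in the range of }Z,\qquad\qquad \sigma_{k+1}/\sigma_k\to\rho^2 . \tag{5.1}$$

If $L=\{0\}$, then $M=\rho^{-1}I$ and $\operatorname{tr}M=K$, so $\rho=m/K$. Since $M\neq I$, this can happen only in Maronna's case, and then $\rho<1$.

Under (E)(a) we have $P(L)=0$, so $M=K\,E\theta\theta'$ by dominated convergence. Since $M$ is nonsingular, $L=\{0\}$. Thus $\limsup\sigma_{k+1}/\sigma_k<1$, contrary to Lemma 2. This settles case (a).

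Assume now (E)(b). Fewer than $m(m+1)/2$ points always lie on a quadric cone, so $n\ge m(m+1)/2>2(m-1)$. Attach the index $i$ to quantities evaluated at $x_i$, and define at step $k$

$$\kappa_i(k)=u(a_i)\sqrt{a_ib_i},\qquad g_i(k)=a_i/\sigma_k=|Z_kx_i|^2 .$$

Both are bounded. Put

$$\bar\kappa=\max\Bigl(K,\ \limsup_k\max_i\kappa_i(k)\Bigr).$$

In any limit, $\kappa_i\to K\rho$ if $x_i\notin L$, and $g_i\to0$ if $x_i\in L$.

*Step 3: there is a constant $\kappa_0<\bar\kappa$ such that $K\rho\le\kappa_0$ in every limit.* If $L=\{0\}$, we have seen that $K\rho=m<K$. So let $q=\dim L\ge1$.

Passing to a further subsequence, let $\zeta_i=\lim(u(a_i)/n)^{1/2}z_i$. Write

$$M=\sum_i\zeta_i\zeta_i'=M_1+M_2,$$

where $M_2$ collects the terms with $x_i\in L$. There are at most $q$ such terms. The range of $M_1$ lies in that of $Z$, which has dimension $m-q$. Since $M$ is nonsingular, $L$ contains exactly $q$ observations, and the ranks of $M_1$ and $M_2$ add up to $m$. Consequently $\Pi=M_1M^{-1}$ is idempotent, of rank $m-q$.

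By (5.1), $\Pi\Pi'=\rho^2M_1^2$. Also $I-\Pi=\sum_{x_i\in L}\zeta_i(M^{-1}\zeta_i)'$. Hence

$$\|\Pi\|_1=\rho\operatorname{tr}M_1=\frac{n-q}{n}K\rho,\qquad\qquad \|I-\Pi\|_1\le\frac qn\,\bar\kappa .$$

In a suitable orthonormal basis $\Pi=\begin{pmatrix}I&X\\0&0\end{pmatrix}$. The two norms are then $\operatorname{tr}(I+XX')^{1/2}$ and $\operatorname{tr}(I+X'X)^{1/2}$, whose difference is $m-2q$. Therefore

$$(n-q)K\rho\le q\bar\kappa+n(m-2q)=q\bar\kappa+m(n-2q)-2q(n-m)\le(n-q)\bar\kappa-2,$$

where we used $n>2q$ and $m\le\bar\kappa$. Thus $K\rho\le\bar\kappa-2/n$.

*Step 4: there is a constant $C$ such that, for all $i$ and $k$,*

$$|\kappa_i(k+1)-\kappa_i(k)|\le C\,g_i(k)^{1/2}. \tag{5.2}$$

In this step $M$, $N$ and $r_j$ refer to step $k$, and $C$ may change from line to line. Let $f_j=(u(a_j)/n)^{1/2}M^{-1/2}z_j$. Then

$$\sum_jf_jf_j'=I,\qquad R:=\sum_jr_jf_jf_j'=M^{1/2}NM^{1/2}.$$

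The $r_j$ are bounded above and away from $0$, so

$$|Rf_i-r_if_i|^2\le\sum_j(r_j-r_i)^2(f_j'f_i)^2\le C\,|f_i|^2(1-|f_i|^2).$$

Since $\kappa_i(k+1)=u(b_i)\,|z_i^+|\,|N^{-1}z_i^+|$, it follows that

$$\frac{\kappa_i(k+1)}{\kappa_i(k)}=\frac{|M^{1/2}\,r_iR^{-1}f_i|}{|M^{1/2}f_i|}=1+O\bigl((1-|f_i|^2)^{1/2}\bigr).$$

It remains to show that $1-|f_i|^2\le Cg_i$. Among the points other than $x_i$, take the $m-1$ with the smallest $a_j$, and let $\xi$ be a unit normal to their span. By general position, $|\xi'x_i|\ge1/C$. Any $m$ observations form a basis, so each remaining $j\ne i$ has $a_j\ge\sigma_k/C$, and hence $u(a_j)\le C/\sigma_k$.

The inequality $x_i'F^{-1}x_i\ge(\xi'x_i)^2/\xi'F\xi$, with $F=F(V_k)$, now gives

$$1-|f_i|^2\le\frac{\sum_{j\ne i}u(a_j)(\xi'x_j)^2}{u(a_i)(\xi'x_i)^2}\le\frac{C}{\sigma_k\,u(a_i)}=\frac{C\,g_i}{\psi(a_i)} .$$

By Lemma 2, $\psi(a_i)$ is bounded away from $0$. This proves (5.2).

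*Step 5: conclusion.* By (5.1) and Step 3,

$$\limsup\sigma_{k+1}/\sigma_k\le(\kappa_0/K)^2 .$$

If $\bar\kappa=K$, this contradicts Lemma 2. So $\bar\kappa=\limsup_k\max_i\kappa_i(k)$. Fix $\kappa'\in(\kappa_0,\bar\kappa)$ and $\gamma\in(1,(\kappa'/\kappa_0)^2)$, and let $\eta>0$. For all large $k$,

$$\kappa_i(k)\ge\kappa'\quad\Longrightarrow\quad g_i(k)<\eta\quad\text{and}\quad g_i(k+1)\ge\gamma\,g_i(k). \tag{5.3}$$

The first conclusion holds because otherwise some limit would have $x_i\notin L$ and $K\rho\ge\kappa'$. The second holds because $b_i/a_i=(\kappa_i/\psi(a_i))^2\ge(\kappa'/K)^2$.

Choose $\eta$ so small that $C\eta^{1/2}/(1-\gamma^{-1/2})<(\bar\kappa-\kappa')/2$, with $C$ as in (5.2). Choose a large $k_0$ and an $i$ with $\kappa_i(k_0)>(\bar\kappa+\kappa')/2$. As long as $\kappa_i\ge\kappa'$, the numbers $g_i$ grow geometrically and stay below $\eta$. By (5.2), the accumulated change in $\kappa_i$ is then less than $(\bar\kappa-\kappa')/2$.

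By induction, $\kappa_i(k)\ge\kappa'$ for all $k\ge k_0$. Then (5.3) gives $g_i(k)\to\infty$, which is impossible. Hence $D(V_k)\to0$, and Lemma 4 applies. ∎

PROOF OF (ii). We may take $V_*=I$. Let $H$ define the cone. By the concavity of $\ell$,

$$\Lambda(F(V)^{-1})-\Lambda(V^{-1})\le m-\operatorname{tr}M+\log\det M,$$

and the right side is negative unless $M=I$. Together with Theorem 2, this shows that $I$ is the unique minimizer of $\Lambda$, up to scale in Tyler's case.

For $A$ near $I$ and small $\varepsilon>0$, put

$$h(A)=\frac1\pi\int_0^\pi\log\det(A+\varepsilon H\cos\tau)\,d\tau .$$

With $X=A^{-1/2}HA^{-1/2}$, the gradient of $h$ is

$$Q=A^{-1/2}(I-\varepsilon^2X^2)^{-1/2}A^{-1/2}.$$

It satisfies $Q(A\pm\varepsilon H)Q=(A\mp\varepsilon H)^{-1}$.

As $\varepsilon\to0$, $h\to\log\det$ uniformly near $I$. Hence $\ell-h$, or $\ell-h+h^2$ in Tyler's case, has a local minimum at a point $A$ which tends to $I$. At this point $F(A^{-1})=cQ$, where $c=1$ in Maronna's case and $c=1-2h(A)$ in Tyler's.

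Let $V_\pm=(A\pm\varepsilon H)^{-1}$. Almost every point of $\Omega(s_1)$ has $x'Hx=0$. For small $\varepsilon$, every other point has squared distance less than $s_0$ for each of $V_+$, $V_-$ and $A^{-1}$. So the three matrices assign the same weights almost everywhere, and $F(V_\pm)=cQ$. Therefore $T_2V_\pm=c^2V_\mp$.

Finally, $H$ is not a multiple of $A$ in Tyler's case, since its cone carries $P$. So the period is exactly two. ∎

**COROLLARY 1.** *Let $u$ be strictly decreasing, as Student's and Tyler's weights are, and assume* (E). *Then* (1.1) *converges from every starting value if and only if $P$ is carried by no quadric cone. For a sample of size $n>m$ from a density, this is almost surely equivalent to $n\ge m(m+1)/2$.*

PROOF. Here $s_0=0$, so $\Omega(s_0)$ and $\Omega(s_1)$ both have probability one. For a sample from a density, the matrices $x_ix_i'$ almost surely span a space of dimension $\min(n,m(m+1)/2)$. ∎

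For Huber's weight, Theorem 3 is likewise an equivalence for every sample satisfying (E)(b) with no observation exactly at the corner $s_0$. The observations that count are then the clipped ones. At least $m(m+1)/2$ of them are needed, however large $n$ may be.

## 6. Location and scatter

With $w=u((x-t)'V^{-1}(x-t))$, Maronna's simultaneous procedure is

$$t^+=\frac{E\,wx}{E\,w},\qquad F=E\,w\,(x-t)(x-t)',\qquad V^+=FV^{-1}F. \tag{6.1}$$

He started it at the mean and covariance of $P$. We take the Student weight

$$u(s)=K/(\nu+s),\qquad K=\nu+m .$$

For $\nu\ge1$ the problem can be reduced to one of scatter alone (Kent and Tyler, 1991; see also Dümbgen, Nordhausen and Schuhmacher, 2016, Section 2.2). Apply the weight $K/(\nu-1+s)$ to the vectors $(x,1)\in R^{m+1}$; for $\nu=1$ this is Tyler's weight. The solution, scaled to have last diagonal entry $1$, is

$$\begin{pmatrix}V+tt'&t\\t'&1\end{pmatrix},$$

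where $(t,V)$ is the unique maximum likelihood estimate. Corollary 1 therefore gives a convergent doubled iteration.

**COROLLARY 2.** *Let $\nu\ge1$, and consider $n>m+1$ points of $R^m$, any $m+1$ of which are affinely independent. The iteration* (1.1) *for the vectors $(x_i,1)$ converges from every starting value if and only if the points lie on no quadric hypersurface. Its limit then gives the Student maximum likelihood estimate. The condition holds almost surely for samples of size $n\ge(m+1)(m+2)/2$ from a density.*

The procedure (6.1) itself can fail on such samples, and from its recommended starting value.

**THEOREM 4.** *Let $m\ge3$ and $\nu>0$. There is a distribution $P$ with a bounded density and compact support for which* (6.1), *started at the mean and covariance, gives $V_k\to0$, while $t_k$ does not converge. With probability one, the same is true of the empirical distribution of $n$ independent observations from $P$, for all large $n$.*

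The proof constructs an attracting cycle on the boundary of the parameter space. Near this cycle, the iteration is governed to first order by finitely many moments of $P$, and these can be prescribed. The notation below is independent of Sections 3–5.

PROOF. Let $e_1,\dots,e_m$ be the coordinate vectors, let $i^*=m+1-i$, and let $J$ be the matrix with $Je_i=e_{i^*}$.

*Step 1: the cycle.* We need nonsingular matrices $R_0,\dots,R_{p-1}$ with product $I$. Each of them, denoted by $R$, is to have the following properties:

- $R_{ij}=0$ for $i+j>m+1$;
- $R_{1m}=1/8$ and $|R_{m-1,2}|=8$;
- $Re_1=\tfrac12e_1+e_m$ or $Re_1=\tfrac12e_1+e_{m-1}+e_m$.

With $S_0=I$ and $S_j=R_0\cdots R_{j-1}$, we also need the hyperplanes $H_j=S_j\{x:x_1=1\}$, $0\le j<p$, to be distinct. For this it suffices that, for each $i<j$, one of the matrices $S_i^{-1}S_j$ and $S_j^{-1}S_i$ has $(1,1)$ entry different from $1$.

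For $m\ge4$ take $p=4$ and all $R_j$ equal to $R$. Here $Re_i=e_{i^*}$ for $3\le i\le m-2$, and on the coordinates $1,2,m-1,m$ the matrix $R$ acts as

$$\begin{pmatrix}1/2&-63/8&61/8&1/8\\0&-1/2&1&0\\1&-8&0&0\\1&0&0&0\end{pmatrix}.$$

This block permutes cyclically the basis $(1,0,0,0)'$, $(\frac12,0,1,1)'$, $(8,1,\frac12,\frac12)'$, $(0,0,0,8)'$. So $R^4=I$, and the $(1,1)$ entries of $R$ and $R^2$ are $1/2$ and $8$.

For $m=3$ take $p=6$, and alternate the matrices

$$R_0=\begin{pmatrix}1/2&1533/256&1/8\\1&8&0\\1&0&0\end{pmatrix},\qquad
R_1=\begin{pmatrix}1/2&-129/2&1/8\\0&8&0\\1&0&0\end{pmatrix}.$$

The characteristic polynomial of $R_0R_1$ is $\lambda^3-1$, so $(R_0R_1)^3=I$. The $(1,1)$ entries of $R_0R_1$, $R_1R_0$ and $R_0R_1R_0$ are $3/8$, $-513/8$ and $509/32$. In both cases, therefore, the hyperplanes are distinct.

*Step 2: the moments.* For $x_1\ne1$ define

$$s(x)=\frac{(1,x_2,\dots,x_m)'}{x_1-1},$$

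so that $s(0)=-e_1$. Fix numbers $5=c_1<c_2<\dots<c_m=8$. Given one of the matrices $R$, put

$$\tau=Re_1,\qquad g=(1,\tau_2,\dots,\tau_m)',\qquad d_{i^*}=c_i\,|R_{i^*i}| .$$

Then $d_1=1$, $d_m=5$ and $d_{m-1}>40$. Consider the following conditions on the moments of $s=s(x)$, in which $h,i,l\ge2$:

$$E\,s=-e_1,\quad E\,s_1s=2g,\quad E\,s_hs_i=d_i\delta_{hi},\quad E\,s_1ss'=-4gg',\quad E\,s_hs_is_l=0. \tag{6.2}$$

They specify all moments of order at most three. The covariance matrix they prescribe is positive definite, because its $(1,1)$ entry is $1$ and

$$\sum_{i\ge2}4\tau_i^2/d_i<4\left(\tfrac15+\tfrac1{40}\right)<1 .$$

Call a vector *admissible* if it is parallel to none of the $H_j$. Along rays with admissible direction, all the $s(S_j^{-1}x)$ stay bounded as $x\to\infty$, locally uniformly in the direction.

We claim that there is a finitely supported $P_0$, carried by the complement of $\bigcup H_j$, with the following properties:

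- for each $j$, the law of $S_j^{-1}x$ satisfies (6.2) with $R=R_j$;
- the mean of $P_0$ is $e_1$;
- its covariance $\Sigma$ is nonsingular, and $\Sigma e_1$ is admissible.

Let $\Phi(x)$ list the coordinates of $x$ and, for each $j$, the monomials of degrees $1$ to $3$ in $s(S_j^{-1}x)$. Let $\phi$ be the prescribed value of $E\Phi$. We first show that $\phi$ is interior to the convex hull of the range of $\Phi$. Otherwise there is a nonzero linear form $f$ such that

$$f(\Phi(x))=v'x+\sum_jp_j(s(S_j^{-1}x))\ge f(\phi)\qquad\text{for all }x\notin\textstyle\bigcup H_j .$$

Here the $p_j$ are polynomials of degree at most three without constant term. Letting $x\to\infty$ in admissible directions gives $v=0$.

Now let $x$ approach, from either side, a point of $H_j$ lying on none of the other hyperplanes. Then $s(S_j^{-1}x)\to\infty$, in a direction which ranges over a dense set, and the other terms stay bounded. So the cubic part of $p_j$ vanishes, and its quadratic part is positive semidefinite.

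The prescribed mean of each $s(S_j^{-1}x)$ is its value at $x=0$. Thus $f(\phi)-f(\Phi(0))$ is the sum of the inner products of these quadratic parts with positive definite covariance matrices. Since $f(\phi)\le f(\Phi(0))$, the quadratic parts vanish. The same approach to $H_j$ then shows that the linear parts vanish. Hence $f=0$, a contradiction.

Some finite set therefore has a neighborhood of $\phi$ in the convex hull of its $\Phi$-values. Fix an admissible vector $a$ and a small $\pi>0$, and put mass $\pi/2$ at each of $\pm\varrho a$. The average of $\Phi(\pm\varrho a)$ is bounded as $\varrho\to\infty$. So for all large $\varrho$ the remaining mass can be placed on the finite set to give $E\Phi=\phi$.

Then $\Sigma=\pi\varrho^2aa'+O(1)$ and $a_1\ne0$, so $\Sigma e_1$ is admissible for large $\varrho$. Finally, $\Sigma$ is nonsingular: if $x$ lay on an affine hyperplane, so would $s(x)$. This proves the claim.

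Fix $\beta$ so large that the open set

$$\mathcal O=\{x:|s(S_j^{-1}x)|<\beta\text{ for all }j\}$$

contains the support of $P_0$, and all distant points of an open double cone about $\Sigma e_1$.

*Step 3: coordinates at the boundary.* Write $V=U\operatorname{diag}(v_1,\dots,v_m)U'$ with $U$ unit upper triangular. Put $\varepsilon_i=v_i/v_{i+1}$ for $i<m$, and $\varepsilon_m=v_m$. We use $(t,U,\varepsilon)$ as coordinates, and call $(e_1,I,0)$ the base point.

Let $R=R_j$. Let $\Psi_j$ be one step of (6.1) for the law of $S_j^{-1}x$, followed by the change of coordinates $R^{-1}$. By affine equivariance, iterating (6.1) amounts to applying $\Psi_0,\Psi_1,\dots$ cyclically. In Steps 3 and 4 we write $x$ for $S_j^{-1}x$, and tildes mark the coordinates of the image under $\Psi_j$.

We have $w=Kv_1/q$, where

$$q=\nu\,\varepsilon_1\cdots\varepsilon_m+\sum_{i=1}^m\varepsilon_1\cdots\varepsilon_{i-1}\bigl(U^{-1}(x-t)\bigr)_i^2 .$$

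The ratio $q/(x_1-1)^2$ is a polynomial in $s$ and the coordinates, and equals $1$ at the base point. Hence $t^+$ and

$$\bar F=E\,(x-t)(x-t)'/q$$

extend smoothly to a neighborhood of the base point. On such a neighborhood they depend continuously on the law, uniformly in the coordinates, for weak convergence of laws carried by $\mathcal O$. For $P_0$, (6.2) shows that at the base point

$$t^+=\tau,\qquad \bar F=F_0:=\operatorname{diag}(d_1,\dots,d_m).$$

The matrix $\Gamma=R^{-1}J$ is lower triangular, with $\Gamma_{ii}=1/R_{i^*i}$. The new scatter matrix is

$$\tilde V=K^2v_1^2\;B\operatorname{diag}(1/v_{1^*},\dots,1/v_{m^*})B',\qquad B=\Gamma J\bar F(U^{-1})'J .$$

At the base point $B$ equals $B_0=\Gamma JF_0J$, which is lower triangular with diagonal entries $\pm c_i$.

For $h\le i$, consider the minor of $\tilde V$ with rows $h,i+1,\dots,m$ and columns $i,\dots,m$. It equals $\tilde U_{hi}\tilde v_i\cdots\tilde v_m$. By the Cauchy–Binet formula it also equals

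$$\prod_{l\ge i}\bigl(K^2v_1^2/v_{l^*}\bigr)$$

times a polynomial in $B$ and $\varepsilon$. At $\varepsilon=0$ this polynomial reduces to the term using the columns $i,\dots,m$ of $B$.

Consequently $\tilde U$ is smooth near the base point. At $\varepsilon=0$ it is determined by the factorization $B=\tilde U\cdot(\text{lower triangular})$. Also $\tilde v_i$ is $K^2v_1^2/v_{i^*}$ times a smooth function, whose value at the base point is $c_i^2$. Thus, as the coordinates tend to the base point,

$$\frac{\tilde\varepsilon_i}{\varepsilon_{m-i}}\to\Bigl(\frac{c_i}{c_{i+1}}\Bigr)^2<1\quad(i<m),\qquad\qquad \frac{\tilde\varepsilon_m}{\varepsilon_m}\to0 . \tag{6.3}$$

In particular, for $P_0$, each $\Psi_j$ fixes the base point.

*Step 4: the cycle attracts.* We compute the derivative of $(t,U)\mapsto(\tilde t,\tilde U)$ at the base point, for $P_0$, with $\varepsilon=0$. Here

$$1/q=s_1^2(1+\xi's)^{-2},\qquad \xi_1=-\bigl(U^{-1}(t-e_1)\bigr)_1,\qquad \xi_i=(U^{-1})_{1i}\quad(i\ge2).$$

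The components of $s_1^2(x-\tau)$ are $s_1+s_1^2/2$ and $s_1s_i-\tau_is_1^2$, $i\ge2$. By (6.2) they have mean zero and are orthogonal to $s$. So the derivative of $\tilde t$ vanishes.

Next let $t=e_1$ and $U=I+X$. By (6.2), the first-order change $\dot F$ of $\bar F$ has entries $\dot F_{i1}=\dot F_{1i}=2d_iX_{1i}$ for $i\ge2$, and all its other entries vanish. To first order,

$$B=(I+\Gamma Y\Gamma^{-1})B_0,\qquad Y=J(\dot F-F_0X')F_0^{-1}J .$$

Hence $\tilde X=\tilde U-I$ is, to first order, the strictly upper triangular part of $\Gamma Y\Gamma^{-1}$. For $h<i$ we have $Y_{hi}=\pm(d_{h^*}/d_{i^*})X_{i^*h^*}$. Since $\Gamma$ is lower triangular, the full derivative has the form

$$\tilde X_{hi}=\pm\frac{c_h}{c_i}X_{i^*h^*}+\bigl(\text{linear terms in $t-e_1$ and in the $X_{h'i'}$ with }i'-h'>i-h\bigr).$$

For small $\eta>0$, the derivatives of all the $\Psi_j$ are therefore strict contractions in the norm

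$$\max\Bigl(\eta^{-m}|t-e_1|,\ \max_{h<i}\eta^{h-i}|X_{hi}|\Bigr).$$

So at $\varepsilon=0$, each $\Psi_j$ maps a small closed ball $\mathcal B$ about $(e_1,I)$ into its interior. By (6.3) and continuity, there are $\delta>0$ and $\gamma<1$ with the following property. For every law carried by $\mathcal O$ and weakly close enough to $P_0$, each $\Psi_j$ maps

$$\mathcal T=\{(t,U,\varepsilon):(t,U)\in\mathcal B,\ 0<\varepsilon_i\le\delta\text{ for all }i\}$$

into itself, and multiplies $\max_i\varepsilon_i$ by at most $\gamma$.

Thus an orbit of (6.1) which enters $\mathcal T$ has $V_k\to0$. Its locations then pass cyclically through small neighborhoods of the points $S_je_1$. Consecutive points are distinct, so $t_k$ does not converge if $\mathcal B$ is small.

*Step 5: the starting value.* Take $\Delta=\operatorname{diag}(v_1,\dots,v_m)$ with all ratios $v_i/v_{i+1}$ less than $\delta$. Let $o_1,\dots,o_m$ be an orthonormal basis whose first coordinates all equal $m^{-1/2}$. The vectors $a_i=\Sigma\Delta^{-1/2}o_i$ satisfy

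$$\sum_ia_ia_i'=\Sigma\Delta^{-1}\Sigma .$$

Their directions tend to that of $\Sigma e_1$ as the ratios tend to $0$. Fix $\Delta$ so that they all lie in the double cone of Step 2.

Apply one step of (6.1), for $P_0$, to

$$t_0=e_1,\qquad V_0=\Sigma+\lambda\,\Sigma\Delta^{-1}\Sigma .$$

As $\lambda\to\infty$, the weights tend to $K/\nu$ on the support of $P_0$. Hence $t_1\to e_1$ and $\lambda V_1\to(K/\nu)^2\Delta$. Fix $\lambda$ so large that $(t_1,V_1)$ is interior to $\mathcal T$.

Let $P_1$ consist of $(1-\pi')P_0$ together with mass $\pi'/(2m)$ at each of the points

$$e_1\pm(m\lambda/\pi')^{1/2}a_i,\qquad i=1,\dots,m .$$

For small $\pi'$ this law is carried by $\mathcal O$. Its mean is $e_1$. As $\pi'\to0$, its covariance tends to $V_0$, and $P_1\to P_0$ weakly. The integrands in (6.1) are bounded and continuous. So for small $\pi'$, the procedure for $P_1$, started at the mean and covariance of $P_1$, enters the interior of $\mathcal T$ in one step.

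This conclusion persists for all laws weakly close to $P_1$ and carried by a fixed compact subset of $\mathcal O$. Obtain $P$ by spreading each atom of $P_1$ uniformly over a small ball. The empirical distributions of $P$ have their support in that of $P$, and converge weakly to $P$ almost surely. This completes the proof. ∎

## 7. Concluding remarks

At a solution, with smooth weights, the derivative of $T_\omega$ has eigenvalues $1-\omega\eta$. Here $\eta$ ranges over the eigenvalues of the Hessian of the objective, which lie in $(0,1]$ once the scale direction is removed in Tyler's case (Dümbgen, Nordhausen and Schuhmacher, 2016, Sections 3 and 4). When ordinary reweighting is slow, a step somewhat below 2 therefore nearly doubles the local speed. Theorem 2 shows that, with the location fixed, such a step needs no line search.

The step 2 itself is not always best. For Tyler's weight at a spherical distribution, $\eta=m/(m+2)$, so (1.1) has local contraction factor $(m-2)/(m+2)$. This is $0$ in the bivariate case, which is the one Maronna simulated, and tends to $1$ as the dimension grows.

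Two questions remain open. Theorem 3 does not cover distributions that violate (E). And Theorem 4 leaves undecided whether the simultaneous procedure with Student weights converges for all generic large samples when $m\le2$.
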